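# The Exact Speed of Consensus in Decentralized Training with Randomized Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized mixing accelerates Decentralized Parallel SGD (D-PSGD) by placing the $L$ learners on a fresh random ring in every iteration. Zhang et al. bounded its expected worst-case distance to consensus after $k$ iterations by $\sqrt{L-1}\,3^{-k/2}$. We determine the asymptotics of this distance, including the leading constant. For $1\ll k\ll L$ it concentrates at $\sqrt{10ek/9}\,3^{-k/2}$, whatever the number of learners. For $k$ proportional to $L$, the top singular values of the mixing product converge jointly to a universal limit derived from Brownian motion on the general linear group. For $L\ll k\ll L^2$ the distance has log-normal fluctuations and mean asymptotic to $\sqrt{\pi L/2}\,3^{-k/2}e^{-23k/(18L)}$. The results extend to every fixed local averaging rule on the ring.

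**Index Terms:** decentralized SGD, randomized mixing, consensus, products of random matrices, strong convergence.

## 1. Introduction

Decentralized training replaces global model averaging with averaging among neighbors. On a fixed ring this is cheap, but consensus becomes slow as learners are added. Zhang et al. [1] proposed reshuffling the ring in each iteration. For the resulting mixing matrices $\mathbf T_t$ and the global averaging matrix $\mathbf T_u$, they proved

$$\mathbf E\|\mathbf T_1\cdots\mathbf T_k-\mathbf T_u\|_2\le\sqrt{L-1}\;3^{-k/2}.\tag{1}$$

Their proof replaces the spectral norm by the Frobenius norm, and the mean by the root mean square. The first step loses an unbounded factor when $k\ll L$, and the second does so when $k\gg L$. In particular, even exact knowledge of the mean square would not give the order of the left side of Eq. 1.

In this paper we find the asymptotic value of that left side, together with limit laws for the distance itself. Section 2 sets up the problem, and Section 3 states the result. Section 4 develops estimates for one round of mixing. Section 5 proves the result in each of its three regimes. Section 6 reviews related work, and Section 7 concludes.

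## 2. Problem Formulation

In D-PSGD the matrix of local models is multiplied by a mixing matrix in each iteration. We allow a general local rule. Fix finitely supported probability weights $(w_j)_{j\in\mathbb Z}$, at least two of them positive, and write $w(U)=\sum_jw_jU^j$ for a unitary $U$. Let $R_0$ be the cyclic shift on $L$ points, and let $\mathbf P_1,\mathbf P_2,\dots$ be independent uniform permutation matrices. Put

$$R_t=\mathbf P_t^{\mathsf T}R_0\mathbf P_t,\qquad \mathbf T_t=w(R_t),\qquad \mathbf T_u=\tfrac1L\mathbf 1\mathbf 1^{\mathsf T},\qquad D_k=\|\mathbf T_1\cdots\mathbf T_k-\mathbf T_u\|_2 .$$

The relevant parameters are

$$q_0=\sum_jw_j^2,\qquad q=\frac{Lq_0-1}{L-1},\qquad b_j=\frac1{q_0}\sum_iw_iw_{i+j},\qquad v=\sum_{j\ne0}b_j^2,\qquad \tau=\frac{vk}{L}.$$

The scheme of [1] has $w_{-1}=w_0=w_1=1/3$, so $q_0=1/3$ and $v=10/9$.

Two limiting objects will appear. For the first, let $U_1^\infty,U_2^\infty,\dots$ be the generators of a free group in its regular representation, and set

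$$\nu_k=\|w(U_1^\infty)\cdots w(U_k^\infty)\|.$$

For the second, let $\mathcal W$ be an $r\times r$ matrix of independent real Brownian motions. Solve $dF=2^{-1/2}(d\mathcal W)F-\frac r4F\,d\tau$ with $F_0=I$, and put $\Gamma^{(r)}=F^{\mathsf T}F$. By Itô's formula, this is a positive definite martingale with

$$d\langle\Gamma_{ab},\Gamma_{cd}\rangle=(\Gamma_{ac}\Gamma_{bd}+\Gamma_{ad}\Gamma_{bc})\,d\tau.\tag{2}$$

Write $\lambda(S)\in\ell^2$ for the decreasing eigenvalues of $S\succeq0$, padded with zeros. Write $W_2$ for the quadratic Wasserstein distance between laws on $\ell^2$. Section 5.2 shows that

$$\Lambda(\tau)=\lim_{r\to\infty}\lambda(\Gamma^{(r)}_\tau)/r$$

exists in $W_2$, and that $\Phi(\tau):=\mathbf E\sqrt{\Lambda_1(\tau)}>0$ for $\tau>0$. Neither $\Lambda$ nor $\Phi$ depends on $w$.

## 3. Randomized Mixing

**Theorem.** *Let $L\to\infty$ and $k=k(L)\ge1$.*

*(i) If $\tau\to0$, then $D_k/\nu_k\to1$ in mean square. If also $k\to\infty$, then*

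$$D_k\big/\sqrt{evk\,q_0^k}\to1\quad\text{in mean square.}$$

*(ii) If $\tau\to\tau_*\in(0,\infty)$, then the sequence of squared singular values of $\mathbf T_1\cdots\mathbf T_k-\mathbf T_u$, divided by $Lq^k$, converges in $W_2$ to $\Lambda(\tau_*)$.*

*(iii) Let $g$ be standard normal. If $\tau\to\infty$, then for each fixed $s\in(0,1]$,*

$$\mathbf ED_k^{2s}=(1+o(1))\,\frac{(Lq^k)^s}{\mathbf E|g|^{2s}}\,\exp\{-s(1-s)\tau+O(k/L^2)\}.$$

*If also $k=o(L^2)$, then $\big(\log(D_k^2/(Lq^k))+\tau\big)/\sqrt{2\tau}$ converges in law to $g$.*

The three parts combine into one formula (Section 5.4). Whenever $k\to\infty$ and $k=o(L^2)$,

$$\mathbf ED_k\sim\sqrt{Lq^k}\;\Phi(vk/L),\qquad \Phi(\tau)\sim\begin{cases}\sqrt{e\tau},&\tau\to0,\\ \sqrt{\pi/2}\;e^{-\tau/4},&\tau\to\infty.\end{cases}\tag{3}$$

For the scheme of [1] we have $q^{k/2}=3^{-k/2}e^{-k/L+O(k/L^2)}$, which gives

| Iterations | Asymptotic value of $\mathbf ED_k$ |
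|---|---|
| $1\ll k\ll L$ | $\sqrt{10ek/9}\;3^{-k/2}$ |
| $k\asymp L$ | $\sqrt L\;3^{-k/2}e^{-k/L}\,\Phi(10k/(9L))$ |
| $L\ll k\ll L^2$ | $\sqrt{\pi L/2}\;3^{-k/2}e^{-23k/(18L)}$ |

Thus Eq. 1 has the right order only when $k\asymp L$.

## 4. Methodology

Throughout, $L$ is large. Constants $c,C$ may depend on $w$ and on parameters declared fixed. Let $V=\mathbf 1^\perp$ and $N=L-1$, and define

$$A_t=\mathbf T_t/\sqrt q,\qquad Y_t=A_t\cdots A_1(I-\mathbf T_u),\qquad S_t=Y_t^{\mathsf T}Y_t,\qquad Z_t=(A_t^{\mathsf T}A_t-I)|_V .$$

The squared singular values in the Theorem have the law of $q^k\lambda(S_k)$. Also $\|Z_t\|\le C$ and $S_{t+1}-S_t=Y_t^{\mathsf T}Z_{t+1}Y_t$. We drop the index $t$ when treating a single round.

### 4.1. Quoted Results

**(F1)** [2]. Let a compactly supported law on $[0,\infty)$ have mean $1$ and variance $v$. The top of the support of its $k$-fold free multiplicative convolution is asymptotic to $evk$. Applied to the law of $|w(U_1^\infty)|^2/q_0$, this gives

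$$\omega_k^2:=\nu_k^2/q_0^k\sim evk,\qquad 1\le\omega_k\le C\sqrt k .$$

**(F2)** [3, Theorem 3.9]. Let $P$ be a self-adjoint polynomial of degree $n$ in $d\ge2$ unitaries and their adjoints, with $D\times D$ matrix coefficients. Suppose its norm is at most $H$ on all tuples of unitary matrices. For independent uniform $L\times L$ permutation matrices $U$ restricted to $V$, and $0<\eta\le H$,

$$\Pr\big(\|P(U)\|>\|P(U^\infty)\|+\eta\big)\le C\frac DL\Big(\frac{Hn\log d}{\eta}\Big)^8\log\frac{eH}\eta .$$

**(F3)** [4, Theorem 7.1]. Let $f$ be a symmetric-matrix-valued function of a uniform permutation $\pi$, and let $\mathcal Gf=\frac1{2L}\sum_{i<j}(f(\pi\circ(ij))-f(\pi))^2$. For even $m\ge2$,

$$\mathbf E\operatorname{tr}(f-\mathbf Ef)^m\le m^m\,\mathbf E\operatorname{tr}(\mathcal Gf)^{m/2}.$$

This uses the fact that the walk applying each transposition at rate $1/L$ has spectral gap $1$ [5].

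**(F4)** [6]. Suppose a martingale starts at $0$, has increments bounded by $b$, and has total conditional variance at most $y$. Its absolute value reaches $x$ with probability at most $2e^{-x^2/(2y+2bx)}$.

**(F5)** [7, Theorem 7.4.1]. Consider a well-posed driftless martingale problem with continuous diffusion matrix $a$. Martingales $G$ with a common starting point converge in law to its solution if, on bounded time intervals, three conditions hold. Their largest jump tends to $0$ in mean square, the largest jump of $\langle G\rangle$ tends to $0$ in mean, and $\langle G\rangle-\int a(G)$ tends to $0$ uniformly in probability.

### 4.2. One Round of Mixing

For a matrix $X$ with rows $X_i$, put $h(X)=\sum_i\|X_i\|^4$. An *$r$-frame* is an $L\times r$ matrix with orthonormal columns in $V$. For a frame, $h(X)$ is at most $r$ and depends only on the column space. Every unit vector $x$ in that space has $\|x\|_4^4\le h(X)$.

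**Lemma 1.** *Let $x_1,\dots,x_8\in V$ be unit vectors, $\zeta_a=x_{2a-1}^{\mathsf T}Zx_{2a}$ and $h=\max_a\|x_a\|_4^4$. Then $\mathbf E\zeta_a=0$, and*

$$\mathbf E\zeta_1\zeta_2=\frac vL\Big[\langle x_1,x_3\rangle\langle x_2,x_4\rangle+\langle x_1,x_4\rangle\langle x_2,x_3\rangle-2\sum_i\prod_{a=1}^4x_a(i)\Big]+O(L^{-2}),\tag{4}$$

$$\mathbf E\zeta_1\cdots\zeta_n=O(h/L+L^{-2})\qquad(n=3,4).\tag{5}$$

*For fixed $r$ and every $r$-frame $X$,*

$$\mathbf Eh(AX)=q^{-2}\Big(\sum_jw_j^4\Big)h(X)+O(1/L).\tag{6}$$

*Proof.* Write $\mathbf T^{\mathsf T}\mathbf T=q_0(I+B)$. Here $B$ is the randomly relabelled circulant with zero diagonal and off-diagonal entries $b_j$. On $V$ we have $\mathbf EB=-(q_0^{-1}-1)I/N$, and hence $Z=(q_0/q)(B-\mathbf EB)$.

Call a *pattern sum* the sum of $\prod_ax_a(i_a)$ over all index tuples with a prescribed pattern of equalities. By inclusion–exclusion, it is a fixed linear combination of products of sums $\sum_i\prod_{a\in J}x_a(i)$. Such a sum vanishes if $|J|=1$ and has modulus at most $1$ otherwise. So every pattern sum is $O(1)$.

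Expand $\mathbf E\prod_{a\le n}x_{2a-1}^{\mathsf T}Bx_{2a}$ into pattern sums. Each pattern defines a multigraph with edges $\{i_{2a-1},i_{2a}\}$, and contributes only if there is no loop. If a spanning forest has $f$ edges, the coefficient is $O(L^{-f})$, because each edge forces its ends to be within bounded distance on the ring. Up to $O(L^{-2})$, only patterns with two vertices remain.

For $n=2$ their coefficient is $v/N$, which gives the expression in Eq. 4. For $n=3,4$ their sums are at most $h$ in modulus, since $\sum_i|x_ax_bx_c|(i)\le\sqrt h$. All these uncentered moments, including those with $n=1$, are $O(1/L)$. Centering and the factor $q_0/q$ therefore change them by $O(L^{-2})$.

Finally, $\mathbf Eh(AX)=Lq^{-2}\mathbf E\|\sum_jw_jX_{\pi(j)}\|^4$ for a uniform permutation $\pi$. In the expansion, a term with $d$ distinct values of $j$ has expectation $O(L^{-d})$ by the bound on pattern sums. The terms with $d=1$ give Eq. 6. ∎

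For a unit vector $x\in V$ we have $\|Ax\|^2=1+\zeta$, where $\mathbf E\zeta=0$, $\mathbf E\zeta^2\le C/L$ and $|\zeta|\le C$. Expanding $(1+\zeta)^p$ and iterating gives, for integers $p\ge1$,

$$\mathbf E\|Y_tx\|^{2p}\le\exp(C^pt/L)\qquad(\|x\|\le1).\tag{7}$$

The same holds for $Y_t^{\mathsf T}$, which is a product of the same kind with reflected weights. For $k=O(L)$, it follows that $\mathbf E(\operatorname{tr}S_k)^2=O(L^2)$.

Let $y_i(t)$ be the rows of $Y_t$. If $k\le L$, $M\ge k^{1/10}$ and $M\to\infty$, then

$$\Pr\Big(\max_{i,\;t\le k}\|y_i(t)\|^2>M\Big)\le L^{-10}.\tag{8}$$

To see this, take $p=\lceil13\log L/\log M\rceil$. If $k\le\sqrt L$ then $C^p=L^{o(1)}$, and otherwise $p\le260$. In both cases the right side of Eq. 7 is bounded. Markov's inequality and a union bound give Eq. 8.

**Lemma 2.** *Condition on $Y=Y_t$, and suppose its rows have squared norm at most $M$. Put $S=S_t$ and $\Delta=S_{t+1}-S_t$. For even $m\ge2$,*

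$$\mathbf E\operatorname{tr}\Delta^m\le(Cm\sqrt M)^m\operatorname{tr}S^{m/2},\qquad \mathbf E(\|\Delta\|_F+|\operatorname{tr}\Delta|)^m\le(Cm\sqrt M)^m(\operatorname{tr}S)^{m/2}.$$

*Proof.* Exchanging two positions on the ring changes $\Delta$ by $Y_J^{\mathsf T}EY_J$. Here $E$ is symmetric with $\|E\|\le C$, and $Y_J$ consists of the $O(1)$ rows placed near those positions. The square of this change is $\preceq CM\,Y_J^{\mathsf T}Y_J$. Each row occurs for $O(L)$ exchanges, so $\mathcal G\Delta\preceq CMS$. Since $\mathbf E\Delta=0$, (F3) gives the first bound.

The changes have bounded rank, so both $\mathcal G\|\Delta\|_F$ and $\mathcal G\operatorname{tr}\Delta$ are at most $CM\operatorname{tr}S$. The first bound with $m=2$ gives $\mathbf E\|\Delta\|_F\le C\sqrt{M\operatorname{tr}S}$. Now apply (F3) to these two scalars. ∎

### 4.3. Evolution of Volumes

**Lemma 3.** *Fix $r$, and let $X$ be an $r$-frame. Let $h_t$ be the value of $h$ on a frame spanning the columns of $Y_tX$, with $h_t=0$ if the rank has dropped. There is $\rho<1$ such that $\mathbf Eh_t\le C(\rho^t+1/L)$. Moreover, uniformly in $X$, $k$ and $s\in(0,1]$,*

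$$\mathbf E\det(X^{\mathsf T}S_kX)^s=\exp\Big\{sr\Big(s-\frac{r+1}2\Big)\tau+O\Big(\frac k{L^2}+\frac1L\Big)\Big\}.\tag{9}$$

*Proof.* Put $\Theta=X^{\mathsf T}ZX$ and $J=\det(I+\Theta)^s$. Uniformly in $s$, $J$ differs from its cubic Taylor polynomial by $O(\|\Theta\|_F^4)$. This follows from smoothness near $0$ and boundedness elsewhere. The quadratic term is $\frac12(s^2(\operatorname{tr}\Theta)^2-s\operatorname{tr}\Theta^2)$. Lemma 1 therefore gives

$$\mathbf EJ=1+\gamma/L+O(h(X)/L+L^{-2}),\qquad\gamma=vsr\big(s-\tfrac{r+1}2\big).$$

The next frame is $X'=AX(I+\Theta)^{-1/2}$. Fix a small $\delta>0$. When $\|\Theta\|\le\delta$,

$$\max(1,J)\,h(X')\le(1+\delta)^r(1-\delta)^{-2}h(AX).$$

The complementary event has probability $O(1/L)$. Since $\sum_jw_j^4<q_0^2$, Eq. 6 yields, for some $\rho<1$,

$$\mathbf E[\max(1,J)\,h(X')]\le\rho\,h(X)+C/L .$$

This proves the bound on $\mathbf Eh_t$. Now put $f_\pm=1\pm Kh/L$ with $K$ a large constant. The estimates above give

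$$\mathbf E[Jf_+(X')]\le\Big(1+\frac\gamma L+\frac{C'}{L^2}\Big)f_+(X),\qquad \mathbf E[Jf_-(X')]\ge\Big(1+\frac\gamma L-\frac{C'}{L^2}\Big)f_-(X).$$

The quantity $\det(X^{\mathsf T}S_kX)^s$ is the product of the successive factors $J$, and $f_\pm=1+O(1/L)$. Iterating proves Eq. 9. ∎

## 5. Convergence Results

### 5.1. Few Iterations Relative to the Number of Learners

Assume $\tau\to0$, so that $(q/q_0)^k\to1$. We will show

$$\|S_k\|/\omega_k^2\ge1-o_P(1),\qquad\limsup\mathbf E\|S_k\|/\omega_k^2\le1.\tag{10}$$

Together these imply $\mathbf E\big|\|S_k\|/\omega_k^2-1\big|\to0$. Part (i) follows, since $(\sqrt x-1)^2\le|x-1|$. Passing to subsequences, we may assume that $k$ is constant or tends to infinity, and that it stays on one side of $L^{1/100}$.

**Traces.** Suppose $k\to\infty$. Fix $\varepsilon\in(0,1)$ and put $\theta=1+\varepsilon$, $\sigma=vk$ and $\mu=\min(k,1/\tau)$. Define

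$$p_a(t)=\tau\operatorname{tr}(S_t/\sigma)^a,\qquad c_a=\frac{a^{a-1}}{a!},\qquad\beta_a(t)=\theta c_a\big(\theta^2(\varepsilon+t/k)\big)^{a-1}.$$

**Lemma 4.** *Let $m\ge100$ be even, with $m=\mu^{o(1)}$. Outside an event of probability at most*

$$L^{-10}+k^{1-m/25}+2me^{-\mu^{1/5}},$$

*we have $p_a(t)\le\beta_a(t)$ for all $a\le m$ and $t\le k$. Also $p_a(k)\to c_a$ in probability for each fixed $a\le m$.*

*Proof.* Let $M=k^{1/10}$, $\delta=k^{-2/5}$ and $\|F\|_{(a)}=(\tau\operatorname{tr}|F/\sigma|^a)^{1/a}$. Let $t_*$ be the first time that a row of $Y_t$ has squared norm above $M$, or that $p_a(t)>\beta_a(t)$ for some $a\le m$. Condition on the past at a time $t<\min(t_*,k)$.

By Lemma 2 and $p_a\le C^a$, each of $\|\Delta\|_{(m)}$, $\|\Delta\|_{(2)}$ and $|\operatorname{tr}\Delta|/L$ has $m$th moment at most $(Cmk^{-9/20})^m$. Let $\mathcal E_t$ be the event that all three are at most $\delta$. It fails with probability at most $k^{-m/25}\le k^{-4}$. On $\mathcal E_t$, interpolation gives $\|\Delta\|_{(a)}\le\delta$ for $2\le a\le m$.

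Write $p_a(t+1)-p_a(t)=\sum_{j\ge1}p_a^{(j)}$, grouping terms by their degree $j$ in $\Delta$. Hölder's inequality for Schatten norms and $\beta_a^{1/a}\ge\varepsilon$ give

$$|p_a^{(j)}|\le\beta_a(t)\,(m\delta/\varepsilon)^j/j!\quad\text{on }\mathcal E_t.\tag{11}$$

For $a=1$ this uses $p_1^{(1)}=\operatorname{tr}\Delta/L$.

Let $\lambda_i>0$ be the squared singular values of $Y_t$, with left singular vectors $u_i\in V$. Put $z_{ij}=u_i^{\mathsf T}Zu_j$. Then

$$p_a^{(1)}=\frac{a\tau}{\sigma^a}\sum_i\lambda_i^az_{ii},\qquad p_a^{(2)}=\frac{a\tau}{2\sigma^a}\sum_{b=1}^{a-1}\sum_{i,j}\lambda_i^b\lambda_j^{a-b}z_{ij}^2 .$$

We have $\sum_jz_{ij}^2\le C$. Eq. 4 and $\sum_ju_j(l)^2\le1$ give $\sum_j|\mathbf Ez_{ij}^2-v/L|\le C/L$. Using $\lambda_i^b\lambda_j^{a-b}\le\lambda_i^a+\lambda_j^a$, and Minkowski's inequality for the second moment, we obtain

$$|p_a^{(1)}|+|p_a^{(2)}|\le Cm^2p_a,\qquad\mathbf Ep_a^{(1)}=0,\qquad\mathbf E(p_a^{(1)})^2\le Cm^2p_a^2/L,$$

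$$\mathbf Ep_a^{(2)}=\frac a{2k}\sum_{b=1}^{a-1}p_bp_{a-b}+O(m^2p_a/L).$$

Let $d_t$ be $(p_a^{(1)}+p_a^{(2)})1_{\mathcal E_t}/\beta_a(t)$ minus its conditional mean, and set $d_t=0$ for $t\ge t_*$. By Eq. 11, $|d_t|\le Cm\delta\le\mu^{-1/3}$. The total conditional variance is at most $C(m^2\tau+m^4k\delta^4)\le\mu^{-1/2}$.

By (F4), outside probability $2me^{-\mu^{1/5}}$, all partial sums of $d_t$ have modulus at most $\mu^{-1/10}$, for every $a\le m$. Since $\beta_a$ is nondecreasing, summation by parts gives $|\sum_{j<t}\beta_a(j)d_j|\le2\mu^{-1/10}\beta_a(t)$.

Assume this, the row bound of Eq. 8, and every $\mathcal E_t$ with $t<\min(t_*,k)$. The terms of degree at least three, the truncation by $\mathcal E_t$, and the error in $\mathbf Ep_a^{(2)}$ contribute in total at most

$$Ck\,(m^3\delta^3+m^2k^{-4}+m^2/L)\,\beta_a(t)=o(\beta_a(t)).$$

Hence, uniformly for $a\le m$ and $t\le\min(t_*,k)$,

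$$p_a(t)=p_a(0)+\frac a{2k}\sum_{j<t}\sum_{b=1}^{a-1}p_b(j)p_{a-b}(j)+o(\beta_a(t)).\tag{12}$$

The series $f=\sum_ac_az^a$ satisfies $f=ze^f$, so $zf'-f=zff'$. Comparing coefficients gives $\frac a2\sum_bc_bc_{a-b}=(a-1)c_a$, and therefore

$$\frac a{2k}\sum_b\beta_b(t)\beta_{a-b}(t)=\theta^{-1}\beta_a'(t).$$

The derivative $\beta_a'$ is nondecreasing. Also $p_1(0)\le\beta_1/\theta$, while $p_a(0)\le\sigma^{1-a}\le\beta_a(0)/(\varepsilon\sigma)$ for $a\ge2$. Eq. 12 now gives

$$p_a(t)\le(\theta^{-1}+o(1))\beta_a(t)<\beta_a(t).$$

Thus $t_*>k$. For fixed $a$, induction in Eq. 12 gives $p_a(t)=c_a(t/k)^{a-1}+o(1)$, uniformly in $t\le k$. ∎

**Lower bound.** If $k\to\infty$, apply Lemma 4 with $m$ fixed and large. In probability,

$$\|S_k\|/\sigma\ge p_{a+1}(k)/p_a(k)\to(1+1/a)^{a-1}.$$

Let $a\to\infty$ and use (F1).

If $k$ is constant, put $T=\mathbf T_1\cdots\mathbf T_k$, and let $T_\infty$ be the corresponding free product. Expand $\operatorname{tr}(T^{\mathsf T}T)^j$ into words in the $R_t$. All coefficients and traces are nonnegative. Keeping only the words that reduce to the identity gives

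$$1+ND_k^{2j}\ge L\,\langle\delta_e,(T_\infty^*T_\infty)^j\delta_e\rangle .$$

Let $L\to\infty$ and then $j\to\infty$. The canonical trace is faithful, so $\liminf D_k\ge\nu_k$. This proves the first half of Eq. 10.

**Upper bound for $k\ge L^{1/100}$.** Here $\mu\ge c\tau^{-1/100}$. Lemma 4 therefore applies with $m=2\lceil\log^2(1/\tau)\rceil$, and its exceptional probability is $O(\tau^4)$. Outside the exceptional event,

$$\|S_k\|/\sigma\le(\beta_m(k)/\tau)^{1/m}\to e\theta^3 .$$

By Cauchy–Schwarz and $\mathbf E(\operatorname{tr}S_k)^2=O(L^2)$, that event contributes $O(L\tau^2)=o(\sigma)$ to $\mathbf E\|S_k\|$. Let $\varepsilon\to0$ and use (F1).

**Upper bound for $k\le L^{1/100}$.** Applying (F2) directly to the product would cost a factor exponential in $k$. We instead encode its norm in a polynomial of bounded degree, and then pass from uniform permutations to rings.

Fix $\varepsilon\in(0,1)$. For unitaries $U=(U_1,\dots,U_k)$ and vectors $\xi=(\xi_0,\dots,\xi_k)$, put $\eta_t=\xi_t-q_0^{-1/2}w(U_t)\xi_{t-1}$. Define $Q$ by

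$$\langle\xi,Q(U)\xi\rangle=(1+2\varepsilon)\omega_k^2\|\xi_0\|^2-\|\xi_k\|^2+K\sum_{t=1}^k\|\eta_t\|^2 .$$

This polynomial has bounded degree and $(k+1)\times(k+1)$ coefficients. Taking $\eta=0$ shows that

$$Q(R)\succeq0\text{ on }V^{k+1}\quad\Longrightarrow\quad\|S_k\|\le(1+2\varepsilon)(q_0/q)^k\omega_k^2.\tag{13}$$

For $U=U^\infty$, solve for $\xi_j$ in terms of $\xi_0$ and $\eta$. With $\omega_0=1$, (F1) and Cauchy–Schwarz give $\|\xi_j\|\le\omega_j\|\xi_0\|+Ck\|\eta\|$. Consequently,

$$\|\xi_k\|^2\le(1+\varepsilon)\omega_k^2\|\xi_0\|^2+Ck^2\|\eta\|^2,\qquad\|\xi\|^2\le Ck^3(\|\xi_0\|^2+\|\eta\|^2).$$

Take $K$ to be a large constant times $k^2$. Then $Q(U^\infty)\succeq\kappa I$ with $\kappa=ck^{-3}$. Also $\|Q(U)\|\le H:=Ck^2$ for all unitaries. Apply (F2) to $HI-Q$, adding an unused generator if $k=1$. For uniform permutations $U$, we get $Q(U)\succeq\frac\kappa2I$ on $V^{k+1}$ outside probability $Ck^{42}/L$.

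We now couple $U$ with $R$. List the learners in the uniformly random order that defines $R_t$. Independently draw the cycle lengths of a uniform permutation. Cut the list into consecutive segments of those lengths, and close each segment into a cycle. The result $U_t$ is a uniform permutation.

It differs from $R_t$ only at the last entries of the segments, whose expected number is at most $1+\log L$. Given $R$ and the lengths, each such entry is uniformly distributed, because the starting point of the list is uniform. Hence, for any vector $x$ determined by $R$,

$$\mathbf E\big[\|(U_t-R_t)x\|^2\mid R\big]\le4(1+\log L)\|x\|^2/L .$$

The identities $U^j-R^j=\sum_{i=0}^{j-1}U^{j-1-i}(U-R)R^i$ and $U^{-1}-R^{-1}=U^{-1}(R-U)R^{-1}$ extend this bound to $w(U_t)-w(R_t)$, up to a constant.

Choose, as a function of $R$, a unit eigenvector $\xi\in V^{k+1}$ for the smallest eigenvalue of $Q(R)$. By Cauchy–Schwarz,

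$$\mathbf E|\langle\xi,(Q(U)-Q(R))\xi\rangle|\le Ck^2\sqrt{(\log L)/L}.$$

If $Q(U)\succeq\frac\kappa2I$ but $Q(R)\not\succeq0$, this inner product is at least $\kappa/2$. The hypothesis of Eq. 13 therefore fails with probability at most

$$Ck^{42}/L+Ck^5\sqrt{(\log L)/L}=O(L^{-2/5}).$$

It remains to bound the contribution of this event to the mean. Use Eq. 8 with $M=L^{1/100}$, and Lemma 2 with a large fixed $m$. Outside probability $O(L^{-10})$, every step satisfies $\|S_{t+1}-S_t\|\le L^{1/100}\|S_t\|^{1/2}$. Then

$$\|S_k\|\le(1+kL^{1/100})^2\le4L^{1/25}.$$

Using Cauchy–Schwarz on the remaining event, the contribution is $O(L^{1/25-2/5})+O(L\cdot L^{-5})=o(1)$. Letting $\varepsilon\to0$ completes the proof of Eq. 10 and of part (i). ∎

### 5.2. Iterations Proportional to the Number of Learners

The top of the spectrum can be recovered from a random compression of bounded size. Let $S\succeq0$ act on an $n$-dimensional space, where $n\ge2$. Let $X$ be a uniformly random orthonormal $r$-frame of that space. Then

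$$\mathbf E\Big\|\frac{\lambda(X^{\mathsf T}SX)}r-\frac{\lambda(S)}n\Big\|_{\ell^2}^2\le\frac2r\Big(\frac{\operatorname{tr}S}n\Big)^2.\tag{14}$$

To prove this, work in an eigenbasis of $S$ and put $\Pi=XX^{\mathsf T}$, so that $\mathbf E\Pi=(r/n)I$. Every entry of $\Pi$ has variance at most $2r/n^2$. For diagonal entries this follows from their $\mathrm{Beta}(r/2,(n-r)/2)$ law. For the others it follows from symmetry and $\|\Pi\|_F^2=r$. The Hoffman–Wielandt inequality bounds the left side of Eq. 14 by

$$\mathbf E\|S^{1/2}(\Pi/r-I/n)S^{1/2}\|_F^2=r^{-2}\sum_{i,j}\lambda_i\lambda_j\operatorname{Var}\Pi_{ij},$$

which proves the claim.

**Existence of the limit.** The diffusion matrix in Eq. 2 is smooth and nondegenerate on the positive definite cone, and $\Gamma^{(r)}$ never leaves that cone. So Eq. 2 determines its law. It follows that $\Gamma^{(n)}$ is invariant in law under orthogonal conjugation, and that its $r\times r$ corner has the law of $\Gamma^{(r)}$.

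Since $\mathbf E\Gamma_{11}^2=e^{2\tau}$, Eq. 14 gives, for $r<n$,

$$W_2\big(\lambda(\Gamma^{(r)}_\tau)/r,\;\lambda(\Gamma^{(n)}_\tau)/n\big)\le\sqrt{2/r}\;e^\tau .$$

By completeness, $\Lambda(\tau)$ exists. Eq. 2 also gives $\frac d{d\tau}\mathbf E\operatorname{tr}\Gamma^2\ge\mathbf E(\operatorname{tr}\Gamma)^2\ge r^2$. Hence $\mathbf E\|\Lambda(\tau)\|_{\ell^2}^2\ge\tau$, and so $\Phi(\tau)>0$.

**Convergence.** Fix $r$. Let $X$ be an independent uniform $r$-frame, and put $G_t=X^{\mathsf T}S_tX$. This is a martingale started at $I$.

While $G_t$ lies in a given compact subset of the positive definite cone, Lemma 1 shows that its increments have conditional covariances

$$\frac vL(G_{ac}G_{bd}+G_{ad}G_{bc})+O(h_t/L+L^{-2}),$$

and conditional fourth moments $O(h_t/L+L^{-2})$. By Lemma 3, these error terms have expected sum $O(1/L)$ over $O(L)$ steps.

Apply (F5) with time step $v/L$, localized to compact sets that exhaust the cone. It shows that $G_k$ converges in law to $\Gamma^{(r)}_{\tau_*}$. Eq. 7 bounds the fourth moments of $G_k$, so its eigenvalues converge in $W_2$.

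Finally, Eq. 14 gives $W_2(\lambda(S_k)/N,\lambda(G_k)/r)\le C/\sqrt r$, with $C$ independent of $r$ and $L$. Letting $L\to\infty$ and then $r\to\infty$ proves part (ii). ∎

### 5.3. Many Iterations Relative to the Number of Learners

Assume $\tau\to\infty$. Write $S=S_k$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ on $V$. Put $u=\operatorname{tr}S-\lambda_1$ and $e_2=\sum_{i<j}\lambda_i\lambda_j$. Then

$$2e_2\ge u\operatorname{tr}S\ge u^2.\tag{15}$$

Let $X$ be an independent uniform $2$-frame. By Cauchy–Binet, $\det(X^{\mathsf T}SX)=\sum_{i<j}\lambda_i\lambda_jm_{ij}^2$, where the $m_{ij}$ are the $2\times2$ minors of $X$ in an eigenbasis. The $|m_{ij}|$ are identically distributed, and $Nm_{12}$ converges in law to a Gaussian determinant. For fixed $s\in(0,1]$, concavity of $t^s$ therefore gives $\mathbf E_X\det(X^{\mathsf T}SX)^s\ge c(e_2/N^2)^s$. Eq. 9 with $r=2$ yields

$$\mathbf E(e_2/N^2)^s\le C\exp\{(2s^2-3s)\tau+O(k/L^2)\}.\tag{16}$$

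**Moments.** Let $x$ be an independent uniform unit vector in $V$, with coordinate $x_1$ along the top eigenvector. Subadditivity and concavity give

$$\lambda_1^s\,\mathbf E|x_1|^{2s}\le\mathbf E_x(x^{\mathsf T}Sx)^s\le\lambda_1^s\,\mathbf E|x_1|^{2s}+(u/N)^s .$$

By Eq. 9, the middle term has mean $\exp\{(s^2-s)\tau+O(k/L^2+1/L)\}$. By Eqs. 15 and 16,

$$\mathbf E(u/N)^s\le C\exp\{\tfrac12(s^2-3s)\tau+O(k/L^2)\}.$$

This is negligible in comparison, because $k/L^2=o(\tau)$. Since $N^s\mathbf E|x_1|^{2s}\to\mathbf E|g|^{2s}$, the moment formula follows.

**Fluctuations.** Assume $k=o(L^2)$, and put $\Xi=(\log x^{\mathsf T}Sx+\tau)/\sqrt\tau$, with $\log0=-\infty$. For each $y>0$, Eq. 9 with $s=y/\sqrt\tau$ gives $\mathbf Ee^{y\Xi}\to e^{y^2}$.

Every subsequential limit of $e^\Xi$ thus has these moments of all positive real orders. Letting $y\downarrow0$ excludes an atom at $0$. Uniqueness of the Mellin transform then shows that $\Xi$ converges in law to $\sqrt2\,g$.

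By Markov's inequality, $x^{\mathsf T}Sx\le O_P(1)\operatorname{tr}S/N$. So $\operatorname{tr}S/N\ge e^{-1.1\tau}$ with probability tending to $1$. Eq. 16 with $s=1/4$ gives

$$\Pr(e_2/N^2>e^{-2.25\tau})\le Ce^{-\tau/16}.$$

By Eq. 15, $u/\operatorname{tr}S\to0$ in probability. Therefore $\lambda_1x_1^2\le x^{\mathsf T}Sx\le O_P(1)\lambda_1/N$. Since $Nx_1^2$ converges in law to $g^2$, we get

$$\log(\lambda_1/L)-\log x^{\mathsf T}Sx=O_P(1).$$

This completes the proof of part (iii). ∎

### 5.4. Discussion

To derive Eq. 3, take positive numbers $\tau_n\to\tau_*\in[0,\infty]$ and put $k_n=\lfloor\tau_nL_n/v\rfloor$. By part (ii), we can let $L_n$ grow so fast that $k_n\to\infty$, $k_n=o(L_n^2)$ and $\mathbf ED_{k_n}\sim\sqrt{L_nq^{k_n}}\,\Phi(\tau_n)$. Applying the Theorem along this sequence proves that $\Phi$ is continuous and has the stated asymptotics. The formula for $\mathbf ED_k$ then holds along every subsequence on which $\tau$ converges in $[0,\infty]$, and hence in general.

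Part (i) also determines the number of iterations needed for a given accuracy. Consider the scheme of [1], and let $\epsilon\to0$ with $x=\log_3\epsilon^{-2}=o(L)$. Put

$$k_*=x+\log_3(10ex/9).$$

Since $D_k$ is nonincreasing, the first $k$ with $D_k\le\epsilon$ lies in $[k_*-o(1),\,k_*+1+o(1)]$ with probability tending to $1$. The right side of Eq. 1 reaches $\epsilon$ only at $k=x+\log_3(L-1)$.

For $L\ll k\ll L^2$, different averages of the distance separate. Relative to $\sqrt{Lq^k}$, its root mean square tends to $1$, its mean has order $e^{-\tau/4}$, and its typical value is $e^{-\tau/2+O_P(\sqrt\tau)}$.

All statements are asymptotic and concern the mixing step of training. We give no closed form for $\Phi$. Once $k$ is of order $L^2$ or larger, the term $O(k/L^2)$ in part (iii) leaves the leading constant undetermined.

## 6. Related Work

Eq. 1 is due to [1] and reappears in its journal extension [8]. Analyses of random topologies usually bound the mean-square contraction of a fixed input [9, 10, 11, 12]. Such rates can be independent of $L$, but they do not determine the norm of the realized product.

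Bordenave and Collins [13] proved that fixed polynomials in uniform permutations attain their free norm in the limit. The effective version (F2) is due to Chen, Garza-Vargas, Tropp and van Handel [3]. The constant $e$ in the free model is Kargin's [2]. Part (i) shows that the free value remains correct for random rings with any $o(L)$ number of factors. Reducing the degree through matrix coefficients follows the linearization idea of Haagerup and Thorbjørnsen [14].

A division into three regimes is known for products of complex Gaussian matrices [15, 16]. Ahn [17] obtained a Brownian limit in the proportional regime for unitarily invariant complex factors, and [18] proves GOE edge statistics for real Gaussian products. The factors considered here are sparse, have dependent entries, may be singular, and are invariant only under relabelling. Those results therefore do not apply to them.

Several other ingredients have precedents. Tracking volumes is the classical approach to Lyapunov exponents [19]. Log-normal behavior of a single propagated vector was proved for independent entries by Hanin and Nica [20]. Eq. 2 is the linear covariance SDE of Li, Nica and Roy [21], whose spectrum is studied in [22]. Recovering a limiting spectrum from corners is the viewpoint of Olshanski and Vershik [23].

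## 7. Summary

Under randomized mixing, the worst-case distance to consensus concentrates at its free value for $k\ll L$. It has a universal limit law for $k\asymp L$ and log-normal fluctuations for $L\ll k\ll L^2$. For all $1\ll k\ll L^2$, the inequality of [1] is replaced by

$$\mathbf E\|\mathbf T_1\cdots\mathbf T_k-\mathbf T_u\|_2\sim\sqrt{Lq^k}\;\Phi(vk/L),$$

in which the averaging rule enters only through $q$ and $v$.
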